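# One labeled curve suffices: positive and unlabeled classification of Gaussian functional data is as accurate as supervised classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves from two populations can often be classified with vanishing error. We ask how much of this accuracy is lost when only positive and unlabeled (PU) curves are available. For Gaussian populations we prove that, asymptotically, none is. Suppose that an arbitrary supervised method attains error $\varepsilon_n\to0$ from $n$ fully labeled curves. We construct a method that attains error $(1+o(1))\varepsilon_n$ from one positive curve and an unlabeled sample that exceeds $n$ by an arbitrarily small fraction. The class prior is unknown, and nothing is assumed about the two means, the two covariance operators or the speed at which $\varepsilon_n$ decreases. We deduce that a whole unlabeled sample can be labeled without a mistake if and only if supervised error $o_P(1/n)$ is attainable. As an application, we find a sharp threshold for error-free labeling in terms of the Delaigle–Hall series, and we show that the zero-error assertion of Terada, Ogasawara and Nakata (2020) needs a stronger hypothesis.

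*Key words and phrases.* Functional data analysis, PU learning, perfect classification, exact recovery, hypercontractivity.

## 1. Introduction

Classification of functional data differs from its multivariate counterpart in that the error can tend to zero for a fixed pair of populations. Let $\theta_j$ be the eigenvalues of a common covariance operator, and let $\mu_j$ be the coefficients of the mean difference in its eigenbasis. Delaigle and Hall (2012) showed that a linear rule becomes perfect when $\sum_j\mu_j^2/\theta_j=\infty$. Berrendero, Cuevas and Torrecilla (2018) identified this phenomenon with the mutual singularity of Gaussian measures. Wakayama and Imaizumi (2021) studied its speed for bounded curves.

These results need labels from both classes. Motivated by the screening of athletes for knee injury, Terada, Ogasawara and Nakata (2020), henceforth TON, considered the case in which only some positive curves are labeled. They observed that the direction of functional linear discriminant analysis can be estimated without the class prior, and they proved that it separates the classes asymptotically. Their theory requires a fixed fraction of the positive curves to be labeled and gives no rate. They also point out two limitations: the method imitates one particular supervised rule, and it breaks down with fewer than about ten labeled curves. This leaves a basic question. **How much accuracy is really lost because the labels are missing?**

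Earlier answers concern either unlimited unlabeled data or particular models. Castelli and Cover (1995) quantified the value of labels when the mixture is known exactly. Cuesta-Albertos and Dutta (2016) and Delaigle, Hall and Pham (2019) gave conditions for asymptotically perfect clustering of curves. In dimension $d$, clustering attains the supervised error exponent for isotropic Gaussian mixtures (Ndaoud (2022)). It also does so for balanced mixtures with a common unknown covariance when $n/(d\log n)\to\infty$ (Davis, Díaz and Wang (2021)). Azar and Nadler (2024) studied sparse means. Each of these analyses is tied to its own model and estimator.

In this paper we answer the question for all pairs of Gaussian populations and all supervised methods at once. Whenever the supervised error tends to zero, one labeled curve and slightly more unlabeled curves reproduce it up to a factor $1+o(1)$. The factor multiplies the error itself, not its logarithm. The supervised method is a black box. It may exploit smoothness, sparsity or differences between covariances, and it need not tolerate a single wrong label. To our knowledge, no such reduction was previously known. The following example shows the idea behind it.

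**Example 1.** Let $X_1,X_2,X_3$ be independent curves from one Gaussian population. Then $(2X_1+2X_2-X_3)/3$ has exactly the same law as $X_1$, because the coefficients and their squares both sum to one. An accurate classifier that gives three curves the same label must therefore usually give that label to their combination. This can be checked without knowing any label or parameter.

We prove a dimension-free converse: a check of this kind rejects an inaccurate classifier so reliably that exponentially many candidates can be screened. The same combinations also let us estimate error rates far below the reciprocal of the validation sample size.

Several ingredients have precedents. Hopkins et al. (2022) run a learner on every labeling of a sample. Checking a function through an identity it should satisfy goes back to Blum, Luby and Rubinfeld (1993). Wei et al. (2021) bound errors by inconsistency under a given data augmentation, assuming an expansion property; here the augmentation is built from the sample and the expansion is proved. Balasubramanian, Donmez and Lebanon (2011) use normality to estimate the risk of linear rules without labels. Rotations of normal samples underlie rotation tests (Langsrud (2005)) and unbiased estimation of normal probabilities (Ghurye and Olkin (1969)). Klartag and Regev (2011) use hypercontractivity to sample small sets by subspheres.

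## 2. Preliminaries

Let $\mathcal H=L^2(\mathcal I)$ for a compact interval $\mathcal I$. A *Gaussian model* is the law of a pair $(X,Y)\in\mathcal H\times\{-1,1\}$ such that, given $Y=\sigma$, the curve $X$ has a Gaussian law $\Pi_\sigma$. We write $\pi=\pi_1=\mathbb P(Y=1)$ and $\pi_{-1}=1-\pi$. The two means and the two covariance operators are arbitrary. Degenerate covariances are allowed, so Gaussian vectors of any dimension are included. So are curves recorded on a common grid with Gaussian noise.

A classifier is a Borel map $g:\mathcal H\to\{-1,1\}$, with error
$$\operatorname{err}(g)=\sum_\sigma\pi_\sigma\Pi_\sigma(g\ne\sigma).$$
A *supervised learner* $\mathcal A_n$ is a measurable rule that turns any $n$ labeled curves into a classifier. If it is randomized, its seed is drawn once and held fixed. The random variable $\operatorname{err}(\mathcal A_n)$ is the error of its output on $n$ independent, correctly labeled curves.

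The PU data are independent copies of $X$, whose labels are hidden, and one further independent curve $X_0$ known to be positive.

### 2.1. Rotations of Gaussian samples

Define the sphere
$$\mathbb S_k=\Big\{a\in\mathbb R^k:\ \sum_i a_i=1,\ \sum_i a_i^2=1\Big\}.$$
Let $\mathbf X=(X_1,\dots,X_k)$ have independent components with a Gaussian law $\gamma$, and write $a\cdot\mathbf X=\sum_i a_iX_i$. We use three standard facts. For the last two, see Janson (1997, Chapters 2, 4 and 5) or O'Donnell (2014, Chapter 11).

**(G1)** If $O$ is orthogonal and $O\mathbf 1=\mathbf 1$, then $O\mathbf X$ has the law of $\mathbf X$. In particular, $a\cdot\mathbf X\sim\gamma$ for every $a\in\mathbb S_k$. Each row of a Haar-distributed such $O$ is uniform on $\mathbb S_k$. For independent uniform $a,a'\in\mathbb S_k$,
$$\langle a,a'\rangle\overset{d}{=}k^{-1}+(1-k^{-1})\xi,$$
where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$.

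**(G2)** Let $\gamma$ be centered, and let $f=\sum_{d\ge0}f_d$ be the Wiener chaos expansion of $f\in L^2(\gamma)$. For unit vectors $a,a'\in\mathbb R^k$, the variable $f_d(a\cdot\mathbf X)$ belongs to the $d$th chaos of $\gamma^k$, and
$$\mathbb E\,f(a\cdot\mathbf X)f(a'\cdot\mathbf X)=\sum_d\langle a,a'\rangle^d\|f_d\|_2^2 .$$

**(G3)** In the same setting, hypercontractivity gives
$$\mathbb P(a\cdot\mathbf X\in A,\ a'\cdot\mathbf X\in A)\le\gamma(A)^{2/(1+|\langle a,a'\rangle|)}.$$

Combinations with coefficients in $\mathbb S_k$ commute with translations. In statements about them we may therefore assume that $\gamma$ is centered.

## 3. PU classification from one labeled curve

### 3.1. Two new criteria for a classifier

We first define random coefficient vectors $a^{(t)}\in\mathbb S_{4^t}$. Put $a^{(0)}=1$. To obtain $a^{(t+1)}$, take four independent copies of $a^{(t)}$, multiply them by the four coordinates of an independent uniform element of $\mathbb S_4$, and concatenate. Below, $\mathbb P_a$ and $\mathbb E_a$ act on the coefficients only.

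**Definition 1.** Let $k=4^t$. The *defect* $T_t(g)$ of a classifier $g$ on unlabeled curves $V_1,\dots,V_b$ is the average, over ordered $k$-tuples of distinct indices, of
$$\mathbb P_a\Big\{g(V_{i_1})=\dots=g(V_{i_k})\ne g\Big(\sum_r a^{(t)}_rV_{i_r}\Big)\Big\}.$$
Given constants $t_\ell,b_\ell,c_\ell$, we say that $g$ *passes at level* $\ell$ if $b\ge b_\ell$, if $g$ takes each of its two values on at least $b/\ell$ of the curves, and if $T_{t_\ell}(g)\le c_\ell$.

**Proposition 3.1.** *For each integer $\ell\ge2$ there are integers $t_\ell$ and $b_\ell\ge\ell$ and a number $c_\ell>0$, depending only on $\ell$, with the following properties. For every Gaussian model, every classifier $g$ and independent unlabeled curves $V_1,\dots,V_b$:*

*(i) $\mathbb E\,T_t(g)\le(4^t+1)\operatorname{err}(g)$ whenever $4^t\le b$;*

*(ii) if $\min\{\operatorname{err}(g),\operatorname{err}(-g)\}\ge4^{-\ell}$, then $g$ passes at level $\ell$ with probability at most $e^{-\ell b}$.*

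*Proof.* See Appendix A. □

We fix these constants from now on. The essential point in (ii) is that the exponential rate $\ell$ can be arbitrarily large. A small fraction of $n$ curves can therefore screen $2^n$ classifiers.

The defect gives only a coarse guarantee. The second criterion is precise, but it needs a small labeled block of curves.

**Definition 2.** Consider $k$ labeled curves, of which $k_\sigma$ carry the label $\sigma$, and let $\mathbf V_\sigma$ list those $k_\sigma$ curves. The *rotation error* of $g$ is
$$R(g)=\sum_{\sigma:\,k_\sigma>0}\frac{k_\sigma}{k}\,\mathbb P_a\{g(a\cdot\mathbf V_\sigma)\ne\sigma\},$$
where $a$ is uniform on $\mathbb S_{k_\sigma}$.

**Proposition 3.2.** *Fix $q\ge1$ and $\pi_0>0$. For all sufficiently large $s$, depending only on $q$ and $\pi_0$, the following holds with $k=\lceil2^{s/3}\rceil$ and $\tau=2^{-qs}$. For every Gaussian model with $\pi\in[\pi_0,1-\pi_0]$, every classifier $g$ and $k$ independent, correctly labeled curves,*
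$$\mathbb P\Big\{|R(g)-\operatorname{err}(g)|>\frac{\operatorname{err}(g)\vee\tau}{s}\Big\}\le\frac18 .$$

*Proof.* See Appendix B. □

Thus $k$ curves determine, with small relative error, an error rate as low as any fixed power of $1/k$. Such blocks are small enough for a rough classifier to label most of them without a mistake. A rough classifier can therefore judge much better ones.

### 3.2. PU classification algorithm based on the two criteria

Fix a learner $\mathcal A_n$ and an integer $K\ge2$, and put
$$b=\lceil n/(K-1)\rceil,\qquad N=Kb,\qquad q=16K+2 .$$
We use $(K+2)b$ unlabeled curves. The first $N$ are *training curves*, divided into $K$ folds of size $b$. The next $b$ are *screening curves*, and the last $b$ form a *reserve*.

For a labeling $z\in\{-1,1\}^N$, let $g_{j,z}$ be the output of $\mathcal A_n$ on the first $n$ training curves outside fold $j$, labeled by $z$. For each $j$ there are at most $2^n$ such classifiers. The *cross-labeling* by $g_1,\dots,g_K$ is obtained by applying $g_j$ to fold $j$. We write $d_H$ for Hamming distance and break ties in a fixed order.

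**Algorithm 1.**

1. For each $j$, let $\ell_j$ be the highest level $\ell\ge K$ at which some $g_{j,z}$ passes on the screening curves. Select such a classifier, multiply it by its value at $X_0$, and call the result $g_j$.
2. Let $\hat z$ be the cross-labeling by $g_1,\dots,g_K$. Set $g^*=g_1$ and $s=\min_j\ell_j$.
3. Put $\eta=2^{-s}$ and $\tau=\eta^q$. If $\eta N<2$, return $g_{1,\hat z}$.
4. Take $M=\lceil\eta^{2/3}N\rceil$ unused blocks of $k=\lceil\eta^{-1/3}\rceil$ reserve curves and label them by $g^*$. Let $\hat R(g)$ be the median of the $M$ rotation errors of $g$. Put $\hat E(z)=\max_j\hat R(g_{j,z})$.
5. Let $\tilde z$ minimize $\hat E(z)$ subject to $d_H(z,\hat z)\le\eta N/2$. If $\hat E(\tilde z)>2\tau$, return $g_{1,\tilde z}$.
6. Otherwise, replace $\hat z$ by the cross-labeling by $g_{1,\tilde z},\dots,g_{K,\tilde z}$. Set $g^*=g_{1,\tilde z}$, increase $s$ by one and go to step 3.

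If step 1 finds no classifier for some fold, or if the reserve runs out, return a constant classifier.

The algorithm uses neither the class prior nor any bound on the error of $\mathcal A_n$. The labeled curve serves only to decide which class is called positive.

## 4. Theoretical properties

In our main theorem, the model may change arbitrarily with $n$.

**Theorem 4.1.** *Fix $K\ge2$. Consider any sequence of Gaussian models and any sequence of supervised learners $\mathcal A_n$. Suppose that:*

*(A1) $\pi\in[\pi_0,1-\pi_0]$ for some fixed $\pi_0>0$;*

*(A2) $\mathbb P(X_0\in A_n)\to0$ for all Borel sets $A_n$ with $\Pi_1(A_n)\to0$;*

*(A3) $\mathbb P\{\operatorname{err}(\mathcal A_n)\le\varepsilon_n\}\to1$ for some positive sequence $\varepsilon_n\to0$.*

*Then the output $\hat g$ of Algorithm 1, computed from $X_0$ and $(K+2)\lceil n/(K-1)\rceil$ unlabeled curves, satisfies*
$$\mathbb P\Big\{\operatorname{err}(\hat g)\le\Big(1+\frac{3q}{\log_2(1/\varepsilon_n)}\Big)\varepsilon_n\Big\}\longrightarrow1 .$$

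*Proof.* See Appendix C. □

The sample size is inflated by the factor $1+3/(K-1)$, which is arbitrarily close to one. The algorithm does not depend on the model, and the sequence of models is arbitrary. Hence the conclusion holds uniformly over any family on which the assumptions hold uniformly. Every vanishing minimax bound in probability for supervised Gaussian classification, under any structural assumption, therefore transfers to PU classification with one label.

Condition (A2) holds if $X_0\sim\Pi_1$. For a fixed model it holds whenever $X_0$ has a fixed law that is absolutely continuous with respect to $\Pi_1$. The labeled curve may thus be selected with an arbitrary unknown bias, whereas TON assume selection completely at random.

**Corollary 4.2.** *There is a single procedure, using one positive curve $X_0\sim\Pi_1$, whose error tends to zero in probability under every fixed Gaussian model with $0<\pi<1$ and $\Pi_1\perp\Pi_{-1}$. Without mutual singularity, no procedure has this property.*

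*Proof.* The Bayes error is zero exactly when $\Pi_1\perp\Pi_{-1}$. Biau, Bunea and Wegkamp (2005) construct a supervised learner whose expected error converges to the Bayes error for every distribution on $\mathcal H\times\{-1,1\}$. Apply Theorem 4.1 to this learner. □

This includes populations with equal means, for which the projection of TON vanishes.

We next characterize when no curve at all is misclassified. Let $\mathcal F$ be any family of Gaussian models satisfying (A1), and let $X_0\sim\Pi_1$.

**Theorem 4.3.** *The following statements are equivalent.*

*(i) There are supervised learners such that $n\operatorname{err}(\mathcal A_n)\to0$ in probability, uniformly over $\mathcal F$.*

*(ii) There is a procedure that, given $X_0$ and $n$ unlabeled curves, recovers all $n$ labels with probability tending to one, uniformly over $\mathcal F$.*

*Proof.* See Appendix D. □

Under these conditions, any analysis of the fully labeled sample can be reproduced exactly with probability tending to one. A slightly stronger condition confines the exhaustive search to a very small subsample.

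**Corollary 4.4.** *Suppose that $\mathbb E\operatorname{err}(\mathcal A_n)\le\varepsilon_n$ on $\mathcal F$, where $\varepsilon_n$ is nonincreasing and summable. Then statement (ii) of Theorem 4.3 can be achieved with $O(n)$ calls to the learners.*

*Proof.* The assumptions give $n\varepsilon_n\to0$. Label the first $m=\lceil\log_2n\rceil$ curves by the procedure of Appendix D, which makes $O(2^m)$ calls. Then label each later curve by the learner trained on all its predecessors. Until the first mistake, this learner receives correct labels. The probability of any mistake is thus at most $o(1)+\sum_{i\ge m}\varepsilon_i\to0$. □

## 5. Application: a threshold for the Delaigle–Hall series

Fix $\alpha>1$, $\beta>0$ and $\pi\in(0,1)$. Let $\mathcal F_\beta$ consist of the Gaussian models with a common covariance and
$$\theta_j=j^{-\alpha},\qquad \mu_j^2/\theta_j=\beta/j .$$
The eigenfunctions and the signs of the $\mu_j$ are arbitrary and unknown. The Delaigle–Hall series diverges for every $\beta$, so Corollary 4.2 always gives vanishing error. Error-free labeling, however, has a threshold.

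**Theorem 5.1.**

*(i) If $\beta>8$, one positive curve suffices to recover the labels of all $n$ unlabeled curves with probability tending to one, uniformly over $\mathcal F_\beta$.*

*(ii) If $\beta<8$, then for every procedure there is a fixed model in $\mathcal F_\beta$ under which the probability of recovering all labels has lower limit zero. This remains true if the covariance is known and $O(n)$ additional labeled curves are supplied.*

*(iii) For sufficiently small $\beta$, statement (ii) also holds when the Gaussian scores are replaced by suitable independent bounded scores.*

*Proof.* See Appendix E. □

The main theorem of TON (their Theorem 4.1) ends with the assertion that, with probability tending to one, no curve is misclassified. Its hypotheses are bounded curves, distinct eigenvalues and their condition (c). For equal covariances, condition (c) is exactly the divergence of $\sum_j\mu_j^2/\theta_j$.

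The models in part (iii), with $\alpha=2$ and the cosine basis, satisfy all these hypotheses and have a continuous, strictly positive definite covariance. Suppose that each positive curve is labeled with a fixed probability in $(0,1)$, as in TON. Given the labeling indicators, the unlabeled curves are independent draws from a mixture of the same populations with a fixed prior, and both sample sizes are of order $n$. The argument for part (iii) therefore applies. Their centering of the positive class is immaterial, because their algorithm is translation invariant.

The zero-error assertion is thus false as stated. This does not affect the pairwise separation statement in the first part of their theorem.

## 6. Conclusion

For Gaussian populations, whenever near-perfect classification is possible, labels are asymptotically needed only to name the classes. Neither a small number of positive curves nor an unknown class prior is a statistical obstacle, and PU methods need not be confined to linear discrimination.

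The two main assumptions cannot simply be dropped. At error levels bounded away from zero, the optimal risk does depend on the fraction of labels (Lelarge and Miolane (2019)). If a class may consist of several distant clusters, one label cannot tell which clusters are positive.

The result concerns information and is not a practical recipe. Algorithm 1 makes exponentially many calls to the learner, and the sample sizes $b_\ell$ in Proposition 3.1 are very large. A polynomial-time reduction of the same generality, applied to Fisher's rule, would contradict the computational gap conjectured by Davis, Díaz and Wang (2021). We do not know whether Theorem 4.1 extends to a Gaussian positive class and an arbitrary negative class.

## Appendix A. Proof of Proposition 3.1

Throughout this appendix, $\gamma$ is an arbitrary Gaussian measure, the $X_i$ are independent with law $\gamma$, and no constant depends on $\gamma$. For a Borel set $B$, let $h_B\in[0,1]$ be the $\gamma$-density of the measure
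$$A\mapsto\mathbb P(X_1,\dots,X_4\in B,\ a\cdot\mathbf X\in A),$$
where $a$ is uniform on $\mathbb S_4$. The first lemma says that combinations of four points of $B$ spread over a strictly larger set.

**Lemma A.1.** *For each $p_0\in(0,1/2)$ there is $c\in(0,1)$ such that $p_0\le\gamma(B)\le1-p_0$ implies $\gamma(h_B>c)\ge\gamma(B)+c$.*

*Proof.* Center $\gamma$. Write $h=h_B$, $p=\gamma(B)$, $B'=\{h>c\}$, $p'=\gamma(B')$ and $F=1_{B^4}$. Suppose that $p'<p+c$. We show that $h$ is then both close to a multiple of an indicator and smooth, which is impossible.

*Closeness to an indicator.* Let $O$ be Haar-distributed as in (G1). On the event $\{\mathbf X\in B^4\}$, the vector $O\mathbf X$ has $\gamma^4$-density $\bar F(x)=\mathbb E_OF(O^{-1}x)\in[0,1]$. This density has total mass $p^4$, and each of its four marginals is $h$. Its mass outside $(B')^4$ is therefore at most $4c$. Hence $p'^4\ge p^4-4c$ and
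$$\|\bar F-1_{(B')^4}\|_1\le8c+p'^4-p^4\le12c .$$
Integrating out three coordinates gives $\|h-p'^31_{B'}\|_1\le12c$. Both functions take values in $[0,1]$, so
$$\|h-p'^31_{B'}\|_2\le\sqrt{12c}.\tag{A.1}$$
If $c$ is small in terms of $p_0$, we also have $p'\in[p_0/2,1-p_0/2]$.

*Smoothness.* For independent uniform $a,a'\in\mathbb S_4$, the inner product $\rho=\langle a,a'\rangle$ is uniform on $[-1/2,1]$ by (G1). Thus $d\,\mathbb E|\rho|^d\le1$ for all $d\ge1$. Let $h_d$ and $F_d$ be the chaos components of $h$ and $F$. By the definition of $h$ and (G2),
$$\|h_d\|_2^2=\mathbb E\big[F_d(\mathbf X)\,\mathbb E_ah_d(a\cdot\mathbf X)\big]\le\|F_d\|_2\,\|h_d\|_2\,(\mathbb E|\rho|^d)^{1/2}.$$
Consequently, $\sum_dd\|h_d\|_2^2\le\|F\|_2^2\le1$.

For an integer $r\ge1$, choose $\vartheta$ so that $r\vartheta$ is a right angle, and put $W_i=\cos(i\vartheta)X_1+\sin(i\vartheta)X_2$. By (G2),
$$\mathbb E\{h(W_0)-h(W_1)\}^2=2\sum_d(1-\cos^d\vartheta)\|h_d\|_2^2\le\vartheta^2\le4/r^2.\tag{A.2}$$

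*Contradiction.* We use the subadditivity argument of Kindler and O'Donnell (2012). The curves $W_0$ and $W_r$ are independent, and all the pairs $(W_i,W_{i+1})$ have the same law. A union bound gives
$$\mathbb P\{1_{B'}(W_0)\ne1_{B'}(W_1)\}\ge2p'(1-p')/r .$$
Together with (A.1), (A.2) and the triangle inequality, this yields
$$(p_0/2)^{7/2}r^{-1/2}\le2/r+2\sqrt{12c}.$$
This is false if we first choose $r$ large and then $c$ small, both depending only on $p_0$. □

**Lemma A.2.** *For each $p_0\in(0,1/2)$ there are $t$ and $c_*>0$ such that, with $k=4^t$,*
$$\mathbb P(X_1,\dots,X_k\in B,\ a^{(t)}\cdot\mathbf X\in A)\ge c_*$$
*whenever $\gamma(B)\ge p_0$ and $\gamma(A)\ge2p_0$.*

*Proof.* If $\gamma$ is a point mass, the probability is one. Otherwise $\gamma$ has no atoms. Take $c$ from Lemma A.1, and put $B_0=B$ and $B_{i+1}=\{h_{B_i}>c\}$. The density $h_B$ increases with $B$. Applying Lemma A.1, to a subset of $B_i$ if necessary, gives
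$$\gamma(B_{i+1})\ge\min\{\gamma(B_i),1-p_0\}+c .$$
Hence $\gamma(B_t)\ge1-p_0$ for $t=\lceil1/c\rceil$.

Let $\nu_i$ be the law of $a^{(i)}\cdot\mathbf X$ restricted to the event that all $4^i$ curves lie in $B$. If $\nu_i\ge w\,\gamma|_{B_i}$, the recursive definition of the coefficients gives
$$\nu_{i+1}\ge w^4h_{B_i}\gamma\ge w^4c\,\gamma|_{B_{i+1}}.$$
Since $\nu_0=\gamma|_B$, induction yields $\nu_t\ge c^{(k-1)/3}\gamma|_{B_t}$. Finally $\gamma(A\cap B_t)\ge p_0$, so we may take $c_*=c^kp_0$. □

For a Borel set $A$ and $k=4^t$, put $H(x)=\mathbb P_a(a^{(t)}\cdot x\in A)$ for $x\in\mathcal H^k$. Let $U_m(A)$ be the average of $H$ over the ordered $k$-tuples with distinct indices from $X_1,\dots,X_m$.

**Lemma A.3.** *For all $\eta\in(0,1)$ and $L>0$ there are $t$, $m_0$ and $c>0$ such that*
$$\mathbb P\{U_m(A)\le c\}\le e^{-Lm}$$
*whenever $m\ge m_0$ and $\gamma(A)\ge\eta$.*

*Proof.* Take $t$ and $c_*$ from Lemma A.2 with $p_0=\min(\eta/2,e^{-8L}/4)$, and put $c=2^{-k-3}c_*$. Suppose that the event $\{U_m(A)\le c\}$ has probability greater than $e^{-Lm}$. Let $Q$ be $\gamma^m$ conditioned on this event. Then $Q$ is exchangeable and $\mathrm{KL}(Q\|\gamma^m)<Lm$. We use the conditioning argument from information-theoretic proofs of de Finetti's theorem; see Gavalakis and Kontoyiannis (2021).

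Under $Q$, let $\nu_j$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$. By exchangeability, it is also the conditional law of every later curve. Put $d_j=\mathbb E_Q\mathrm{KL}(\nu_j\|\gamma)$. Convexity of relative entropy shows that $d_j$ is nondecreasing, and the chain rule gives $\sum_{j=0}^{m-1}d_j<Lm$. Hence $d_j\le2L$ for $j\le m/2$.

Let $J=\lfloor m/(2k)\rfloor$. Some $j\in\{0,k,\dots,(J-1)k\}$ then satisfies $d_{j+k}-d_j\le2L/J$. Let $\bar\nu_j$ be the conditional law of $(X_{j+1},\dots,X_{j+k})$ given $X_1,\dots,X_j$. Its marginals all equal $\nu_j$, so
$$\mathbb E_Q\mathrm{KL}(\bar\nu_j\|\nu_j^k)=\sum_{i=0}^{k-1}(d_{j+i}-d_j)\le2Lk/J .$$
Exchangeability and Pinsker's inequality give
$$c\ge\mathbb E_QU_m(A)\ge\mathbb E_Q\int H\,d\nu_j^k-\sqrt{Lk/J}.\tag{A.3}$$

With $Q$-probability at least $1/2$ we have $\mathrm{KL}(\nu_j\|\gamma)\le4L$. On this event, let $B=\{d\nu_j/d\gamma\ge1/2\}$. Then $\nu_j(B)\ge1/2$, and the data-processing inequality gives
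$$4L\ge\tfrac12\log\{1/\gamma(B)\}-\log2 .$$
Thus $\gamma(B)\ge p_0$, and Lemma A.2 gives $\int H\,d\nu_j^k\ge2^{-k}c_*$. The right side of (A.3) is therefore at least $4c-\sqrt{Lk/J}$. This is a contradiction for all $m$ beyond a bound depending only on $\eta$ and $L$. □

*Proof of Proposition 3.1.* (i) Let $k=4^t$. Some member of a given tuple is misclassified with probability at most $k\operatorname{err}(g)$. If none is, the event in Definition 1 requires all $k$ curves to come from one class and their combination to be misclassified. By (G1), this has probability at most $\sum_\sigma\pi_\sigma^k\Pi_\sigma(g\ne\sigma)\le\operatorname{err}(g)$.

(ii) Apply Lemma A.3 with $\eta=4^{-\ell}$ and $L=2\ell(\ell+2)$ to obtain $t$, $m_0$ and $c$. Put $t_\ell=t$, $k=4^t$ and $c_\ell=(4\ell)^{-k}c$. Choose $b_\ell\ge\ell$ so that $m=\lceil b/(2\ell)\rceil\ge\max(m_0,2k)$ for all $b\ge b_\ell$. Condition on the true labels of $V_1,\dots,V_b$.

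Suppose that $g$ passes. For each value $\sigma$, there is a set $S_\sigma$ of $m$ curves on which $g=\sigma$ and which all come from one true class, say $\kappa(\sigma)$. If $\Pi_{\kappa(\sigma)}(g\ne\sigma)<\eta$ for both values of $\sigma$, then $\kappa(1)\ne\kappa(-1)$, because $\eta<1/2$. In that case $g$ or $-g$ has error below $\eta$, contrary to the hypothesis.

So for some $\sigma$, the set $A=\{g\ne\sigma\}$ satisfies $\Pi_{\kappa(\sigma)}(A)\ge\eta$. The tuples within $S_\sigma$ form a fraction at least $\{m/(2b)\}^k\ge(4\ell)^{-k}$ of all tuples. Since $T_t(g)\le c_\ell$, the statistic $U_m(A)$ computed on $S_\sigma$ is at most $c$.

There are at most $2^{b+1}$ possible pairs $(\sigma,S_\sigma)$. By Lemma A.3, the probability of passing is at most $2^{b+1}e^{-Lm}\le e^{-\ell b}$. □

## Appendix B. Proof of Proposition 3.2

Let $\mathbf X$ consist of $m$ independent curves with Gaussian law $\gamma$. Let $p=\gamma(A)$ and $Z=\mathbb P_a(a\cdot\mathbf X\in A)$, with $a$ uniform on $\mathbb S_m$. By (G1), $\mathbb EZ=p$.

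Put $u=2m^{-1/4}$, and assume that $u\le1/2$. The spherical cap bound $\mathbb P(|\xi|>x)\le2e^{-(m-1)x^2/2}$ and (G1) give
$$\mathbb P(|\langle a,a'\rangle|>u)\le2e^{-\sqrt m/4}.$$
By (G3) and the inequality $2/(1+u)\ge2-2u$,
$$\operatorname{Var}Z\le p^{2-2u}-p^2+2e^{-\sqrt m/4}\le2u\,p^{2-2u}\log(1/p)+2e^{-\sqrt m/4}.$$
The function $p^{2-2u}\log(1/p)$ increases on $(0,1/e]$. Treating $p\ge\tau$ and $p<\tau$ separately, we obtain, for $\tau\le1/e$,
$$\operatorname{Var}Z\le(p\vee\tau)^2\big\{2u\tau^{-2u}\log(1/\tau)+2\tau^{-2}e^{-\sqrt m/4}\big\}.\tag{B.1}$$

In the setting of the proposition, $k_\sigma/k=\pi_\sigma\{1+O_P(k^{-1/2})\}$ uniformly. Condition on the labels and apply (B.1) with $m=k_\sigma$, $\gamma=\Pi_\sigma$ and $A=\{g\ne\sigma\}$. When $k_\sigma\ge\pi_0k/2$, the expression in braces is $O(s2^{-s/12})=o(s^{-2})$. Moreover,
$$\sum_\sigma\pi_\sigma\{\Pi_\sigma(g\ne\sigma)\vee\tau\}\le2\{\operatorname{err}(g)\vee\tau\}.$$
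Chebyshev's inequality now gives
$$R(g)-\operatorname{err}(g)=o_P(1/s)\{\operatorname{err}(g)\vee\tau\}$$
as $s\to\infty$, uniformly in the model and in $g$. □

## Appendix C. Proof of Theorem 4.1

Let $y$ be the true labeling of the training curves, and put $E(z)=\max_j\operatorname{err}(g_{j,z})$. By (A3), $E(y)\le\varepsilon_n$ with probability tending to one. We show that the algorithm maintains the invariant
$$d_H(\hat z,y)\le\eta N/2,\qquad\operatorname{err}(g^*)\le\eta .\tag{C.1}$$

*Step 1: initialization.* The candidates $g_{j,z}$ are independent of the screening curves. By Proposition 3.1(ii), the probability that some candidate passes at some level $\ell\ge K$, although both of its signs have error at least $4^{-\ell}$, is at most
$$K2^n\sum_{\ell\ge K}e^{-\ell b}\le2K(2/e)^n\to0 .$$
Here we used $Kb\ge n$.

Fix $\ell\ge\max(K,2/\pi_0)$. By Proposition 3.1(i), Markov's inequality and the law of large numbers, $g_{j,y}$ passes at level $\ell$ with probability tending to one. Thus $\ell_j\to\infty$ in probability.

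Let $g_j'$ be the classifier selected for fold $j$, taken with whichever sign has the smaller error. With probability tending to one, $\operatorname{err}(g_j')<4^{-\ell_j}$. The pair $(g_j',\ell_j)$ is independent of $X_0$ and of fold $j$. By (A1) and (A2), $g_j'(X_0)=1$ with probability tending to one, and then $g_j=g_j'$.

When $\operatorname{err}(g_j')<4^{-\ell_j}$, Markov's inequality shows that $g_j'$ makes more than $2^{-\ell_j}b/2$ mistakes on fold $j$ with conditional probability at most $2^{1-\ell_j}$. Hence (C.1) holds initially with probability tending to one, and the initial value of $s$ tends to infinity in probability.

Fix a large $s_0$. From now on we consider only scales $s\ge s_0$ with $\eta N\ge2$. One scale uses $Mk\le4\eta^{1/3}N$ reserve curves. All scales together use at most $20N2^{-s_0/3}$, which is less than $b$ for large $s_0$. The reserve is therefore not exhausted.

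*Step 2: accurate candidates label their own folds accurately.* Let $\Omega$ be the event that, at every such scale and for all $j$ and $z$,
$$d_H(z,y)\le\eta N,\quad\operatorname{err}(g_{j,z})\le4\tau\quad\Longrightarrow\quad g_{j,z}\text{ makes at most }\eta b/4\text{ mistakes on fold }j .$$
Fix $s$ and $j$, and condition on the seed and on all pairs outside fold $j$. The classifier $g_{j,z}$ depends on $z$ only outside that fold, so at most $(e/\eta)^{\eta N}$ fixed classifiers are involved. For each of them with error at most $4\tau$, the number of mistakes is binomial with mean at most $4\tau b$. By Chernoff's bound, it exceeds $\eta b/4$ with probability at most
$$(16e\tau/\eta)^{\eta b/4}\le\eta^{4\eta N},$$
since $\tau=\eta^{16K+2}$ and $s_0$ is large. The union bound over the classifiers gives at most $\eta^{2\eta N}\le\eta^4$. Summing over $j$ and $s$ yields $\mathbb P(\Omega^c)\le2K2^{-4s_0}$.

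*Step 3: validation.* Condition on everything used before step 4 of the algorithm at scale $s$, and suppose that (C.1) holds. A new block contains a curve mislabeled by $g^*$ with probability at most $k\eta\le1/8$. Combining this with Proposition 3.2, the rotation error of a fixed $g$ is within $\{\operatorname{err}(g)\vee\tau\}/s$ of $\operatorname{err}(g)$ with probability at least $3/4$.

The blocks are independent. By Hoeffding's inequality, their median violates this bound with probability at most $e^{-M/8}$. At most $K(e/\eta)^{\eta N}$ classifiers are examined. For large $s_0$ we have $\eta N\log(e/\eta)\le M/16$, and $M\ge N^{1/3}$ because $\eta N\ge2$. So, except with conditional probability at most $K\exp(-N^{1/3}/16)$,
$$|\hat E(z)-E(z)|\le\frac{E(z)\vee\tau}{s}\qquad\text{whenever }d_H(z,\hat z)\le\eta N/2.\tag{C.2}$$
There are at most $\log_2N$ scales, so the total exceptional probability tends to zero.

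*Step 4: induction.* Assume $\Omega$, $E(y)\le\varepsilon_n$ and (C.1). If $\eta N<2$, then $\hat z=y$, and the output $g_{1,y}$ has error at most $\varepsilon_n$. Otherwise assume (C.2) as well. By (C.1), $y$ is feasible in step 5 and $d_H(\tilde z,y)\le\eta N$. There are two cases.

If $\hat E(\tilde z)\le2\tau$, then (C.2) gives $E(\tilde z)\le4\tau\le\eta/2$. On $\Omega$, the new cross-labeling has at most $\eta N/4$ mistakes. Thus (C.1) holds at the next scale.

If $\hat E(\tilde z)>2\tau$, the algorithm stops. We also have $\hat E(y)>2\tau$, so (C.2) forces both $E(\tilde z)>\tau$ and $E(y)>\tau$. Therefore
$$(1-1/s)E(\tilde z)\le\hat E(\tilde z)\le\hat E(y)\le(1+1/s)E(y),$$
and the output has error at most $(1+3/s)\varepsilon_n$. Since $2^{-qs}=\tau<E(y)\le\varepsilon_n$, we have $1/s<q/\log_2(1/\varepsilon_n)$.

The asserted bound thus fails with probability at most $2K2^{-4s_0}+o(1)$. Letting $s_0\to\infty$ completes the proof. □

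## Appendix D. Proof of Theorem 4.3

*(i) implies (ii).* Choose a positive sequence $\varepsilon_n=o(1/n)$ for which (A3) holds uniformly over $\mathcal F$. Split the unlabeled sample into two halves. On each half, run Algorithm 1 with $K=4$ and the learner $\mathcal A_{\lfloor n/5\rfloor}$, and use the result to label the other half. For large $n$, each half contains enough curves. By Theorem 4.1, both classifiers have error $o_P(1/n)$ uniformly. Each is independent of the curves it labels, so a conditional union bound proves (ii).

*(ii) implies (i).* Let $\delta_n\to0$ bound the failure probability in (ii). We construct a supervised learner that uses at most $3n$ pairs. Take as $X_0$ the first positive curve among $n$ of the pairs. It exists with probability tending to one, and we condition on this event. Give $2n-1$ other pairs the indices $1,\dots,2n-1$, and give the test pair $(X,Y)$ the index $2n$.

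Run the recovery procedure on every ordered $n$-tuple of distinct indices. Let $U$ be the fraction of tuples that it labels entirely correctly. Let $U_\sigma$ be the fraction of all tuples that contain the test curve, assign it the label $\sigma$, and label every other curve correctly. Both $U_1$ and $U_{-1}$ can be computed without $Y$. The learner predicts the label with the larger value.

Half of the tuples omit the test curve, so $U_Y\ge U-1/2$. The quantity $U_{-Y}$ counts tuples whose only mistake is at index $2n$. Exchangeability therefore gives $\mathbb EU_{-Y}\le\delta_n/(2n)$.

Let $\bar U$ be the expectation of $U$ over the test pair. Given $X_0$ and the seed of the procedure, $U$ is a U-statistic with a symmetric kernel $\chi\in[0,1]$ of order $n$. Write $v_j$ for the variances of its canonical Hoeffding components, so that $\operatorname{Var}\chi=\sum_{j\ge1}\binom njv_j$. Since $\binom nj/\binom{2n}j\le2^{-j}$, we have, conditionally,
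$$\mathbb E(U-\bar U)^2=\sum_{j=1}^n\frac j{2n}\binom nj^2\binom{2n}j^{-1}v_j\le\frac{\operatorname{Var}\chi}{4n}\le\frac{\mathbb E(1-\chi)}{4n}.$$
Unconditionally, this is at most $\delta_n/(4n)$.

The prediction is correct if $U>3/4$ and $U_{-Y}\le1/4$. The event $G=\{\bar U\ge7/8\}$ does not involve the test pair, and $\mathbb P(G^c)\le8\delta_n$. By Markov's inequality, the error of our learner satisfies
$$\mathbb E[\operatorname{err}\cdot1_G]\le64\cdot\frac{\delta_n}{4n}+4\cdot\frac{\delta_n}{2n}=\frac{18\delta_n}{n}.$$
The error is therefore $o_P(1/n)$, uniformly over $\mathcal F$. □

## Appendix E. Proof of Theorem 5.1

Let $\phi_j$ be the eigenfunctions of the covariance operator $C$. Put $\delta_j=\mu_j/\sqrt{\theta_j}$ and $S_r=\sum_{j\le r}\delta_j^2\sim\beta\log r$.

*Part (i).* By Theorem 4.3, it suffices to find a supervised learner with error $o_P(1/n)$. Put $k=\lfloor n/\log n\rfloor$ and $r=\lfloor k/\log n\rfloor$. With probability tending to one, normalized differences of disjoint pairs of positive curves in the first half of the sample provide $k$ independent $N(0,C)$ curves
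$$Z_i=\sum_j\sqrt{\theta_j}\,G_{ji}\phi_j .$$
The learner applies Fisher's rule to the projections $\langle X,Z_i\rangle$, $i\le k$, fitted on the second half.

The squared Mahalanobis distance between the projected classes is
$$D=\max_{0\ne\psi\in\operatorname{span}(Z_1,\dots,Z_k)}\frac{\langle\mu,\psi\rangle^2}{\langle\psi,C\psi\rangle}.$$
To bound it, take $\psi=\sum_iw_iZ_i$, where $w$ is the shortest solution of $\theta_j(Gw)_j=\delta_j$ for $j\le r$. With probability tending to one, the first $r$ rows of $G$ have smallest singular value at least $\sqrt k/2$. Then $\|w\|^2\le4S_r/(k\theta_r^2)$, and
$$v:=\|w\|^2\sum_{j>r}\theta_j^2=O(S_rr/k)=O(1).$$
We have
$$\langle\mu,\psi\rangle=S_r+\sum_{j>r}\delta_j\theta_j(Gw)_j,\qquad\langle\psi,C\psi\rangle=S_r+\sum_{j>r}\theta_j^2(Gw)_j^2 .$$
Given the first $r$ rows, the first remainder has mean zero and variance at most $\beta v$, and the second has mean $v$. Hence $D\ge\{1-o_P(1)\}\beta\log n$.

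Since $k=o(n)$, after whitening the pooled sample covariance is $I+o_P(1)$ in operator norm, and the sample means have errors of norm $o_P(1)$. Each class mean thus lies on the correct side of the fitted hyperplane, at whitened distance $\{1+o_P(1)\}\sqrt D/2$. The error is at most $n^{-\beta/8+o_P(1)}$, which is $o_P(1/n)$ for $\beta>8$. All these bounds are uniform over $\mathcal F_\beta$.

*Parts (ii) and (iii).* Fix the eigenfunctions, take $\delta_j=\sqrt{\beta/j}$, and let
$$X=\sum_j\sqrt{\theta_j}\,(Y\zeta_j\delta_j/2+W_j)\phi_j .$$
The parameters $\zeta_j$ are independent uniform signs, shared by all curves. The scores $W_j$ are independent with a symmetric density $f$ of variance one. For (ii), $f$ is standard normal. For (iii), $f$ is proportional to a single arch of $\cos^2$, rescaled to have variance one, so that $\|X\|$ is bounded. In both cases $\sqrt f$ has a square-integrable derivative. Writing $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, we therefore have
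$$H^2\{f,f(\cdot-x)\}\le C_fx^2 .$$

Let $J=\lfloor n\log n\rfloor$. The *head* consists of the coordinates $j\le J$ of all curves, together with the signs $\zeta_1,\dots,\zeta_J$, which we reveal to the procedure. The *tail* consists of the remaining coordinates. Given the labels, head and tail are independent.

Let $B_n$ be the Bayes error for one curve based on the head. In the Gaussian case $B_n=n^{-\beta/8+o(1)}$. In the bounded case, for $C_f\beta<1/2$, Le Cam's affinity inequality gives
$$B_n\ge\tfrac12\min(\pi,1-\pi)\prod_{j\le J}(1-C_f\beta/j)^2=n^{-2C_f\beta+o(1)}.$$
Thus $nB_n\to\infty$ in both cases.

Let $y$ be the true labeling of the unlabeled curves, and let $y^{(i)}$ be $y$ with its $i$th label reversed. Fix an integer $M$. With probability tending to one, the Bayes rule based on the head misclassifies at least $M$ curves. For each of the first $M$ such indices $i$, the labeling $y^{(i)}$ is at least as probable as $y$ given the head.

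We now show that the tail barely changes these comparisons. Fix $i$ and $j>J$. Let $m_j$ be the posterior mean of $\zeta_j$ given the labels and the $j$th coordinates of all other curves. Then $\mathbb E|m_j|$ is the total variation distance between the laws of those $O(n)$ coordinates under the two signs. Hence $\mathbb E|m_j|=O(\sqrt n\,\delta_j)$.

Under $y$ and $y^{(i)}$, the conditional laws of the remaining standardized coordinate are mixtures of $f(\cdot\pm\delta_j/2)$, with the weights $(1\pm m_j)/2$ interchanged. They share a component of weight $1-|m_j|$. By convexity, their squared Hellinger distance is at most $C_f|m_j|\delta_j^2$. Different coordinates $j$ are independent given the labels, so the squared Hellinger distance between the two laws of the tail is
$$O\Big(\sqrt n\sum_{j>J}\delta_j^3\Big)=O\big(\sqrt{n/J}\big)\to0,$$
uniformly in $y$ and $i$.

The $M$ selected indices depend only on $y$ and the head. With probability tending to one, the tail likelihood ratio of $y^{(i)}$ to $y$ is therefore at least $1/2$ for all of them. The posterior probability of the true labeling is then at most $2/M$. A procedure outputs a single labeling, so its success probability, averaged over the signs, is at most $2/M+o(1)$.

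Since $M$ is arbitrary, this average tends to zero. By Fatou's lemma, the success probability has lower limit zero for almost every fixed sequence of signs. □
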